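# On Speed Control for Turning in Arbitrarily Long Planar Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which leader–follower chains of planar unicycles can follow small maneuvers of a free leader with velocity and spacing bounds independent of the number of agents. For any smooth rotation-invariant spacing policy, we prove that this is possible if and only if a $2\times2$ headway matrix is diagonalizable with real nonnegative eigenvalues. Necessity holds for all controllers, including centralized ones, and excludes every formation that is abreast at all speeds. We then construct a speed and steering feedback that uses no compass, no communication and no knowledge of any neighbor's steering. It satisfies an exact nonlinear maximum principle, uniformly in the number of agents, while the leader's velocity and the initial state lie in a fixed region. It realizes to first order every feasible off-axis policy whose spacing increases with speed, and it applies to any fixed rooted network satisfying a half-plane condition. Finally, if agents sense both neighbors and the leader also responds to its neighbor, an abreast line of any length can execute any commanded turn of less than $90^\circ$, without collisions and in time linear in its length. All results concern the noise-free kinematic model.

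## I. Introduction

A turn started by a few starlings crosses the flock at constant speed and with little loss [2], and schooling fish rely on changes of speed to hold their places [3]. For an engineered formation, the corresponding requirement is *string stability* [4]: a maneuver should not grow as it passes from agent to agent.

Li, Liu and Halder [1] recently studied the role of speed feedback in this setting. They combined a speed law with constant bearing steering to hold one unicycle abreast of another, both with and without knowledge of the leader's steering. They also simulated a chain of five agents, observed a whip-like wave, and related it to information transfer in flocks. Their analysis covers two agents. It leaves open whether speed feedback can carry a turn through a long formation.

On a line, string stability is well understood. Constant spacing faces fundamental limitations [5]–[7], and the spacing policy largely decides what is achievable [8]. Less is known in the plane. Mesh stability gives sufficient weak-coupling conditions [9], and leader-to-formation gains accumulate with the depth of the graph [10]. Recent work treats linearized aircraft with offsets fixed in an inertial frame [11], linearized and decoupled longitudinal and lateral channels with communication [12], and the linear lateral dynamics of a single file [13]. Closest to our setting, Bohara and Farzan [14] control laterally offset unicycles without communication. They prove string stability of the longitudinal channel on straight paths, and examine curved motion and lateral coupling by simulation.

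That coupling is the subject of this paper. When a laterally offset formation turns, its outer agents must travel farther, so a change of heading forces a change of speed. The contributions are the following.

(1) We characterize the smooth rotation-invariant spacing policies that admit length-independent bounds under small maneuvers of a free leader (Theorem 3.1). The abreast policy of [1] fails the criterion, whatever the controller.

(2) We introduce a *sight-line* feedback under which the full nonlinear dynamics become two consensus systems. For leader velocities and initial states in a fixed region, speeds and steering are bounded independently of the size of the network, and chains are free of collisions (Theorem 4.1). The law covers formations of any shape under a half-plane condition. It also matches, to first order, every feasible off-axis policy whose spacing increases with speed (Prop. 4.2).

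(3) We prove that, under this law, a turn travels down a chain at finite speed and with nonincreasing total variation (Prop. 4.3).

(4) We recover the exactly abreast formation, for turns of less than $90^\circ$, using two-sided sensing and a leader that responds to its neighbor (Theorem 6.1).

The design borrows from hyperbolic conservation laws. A chain that follows a policy exactly is an upwind discretization of a $2\times2$ system, and we choose the policy so that this system belongs to the class of Temple [15]. Maximum principles and variation bounds for such systems and their discretizations are classical [16], and one such system arises from single-lane car following [17]. To our knowledge, the criterion for planar formations and the realization of this structure as a compass-free unicycle feedback are new.

Section II formulates the problem and Sec. III proves the criterion. The feedback is analyzed in Sec. IV and evaluated on the abreast formation in Sec. V. Section VI treats two-sided sensing, and Sec. VII concludes.

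## II. Problem Formulation

### A. Agent Model

Let $e(\theta)=(\cos\theta,\sin\theta)$, let $R(\theta)$ be the rotation by $\theta$, and put $J=R(\pi/2)$. We write $p\times q=p_1q_2-p_2q_1$, so that $p\times Jq=p\cdot q$. Agents $i=0,\dots,N$ obey
$$\dot r_i=V_i=v_i\,e(\theta_i),\qquad \dot\theta_i=u_i, \tag{1}$$
with speed $v_i>0$ and steering $u_i$ as controls. Agent $0$ is the leader. The cruise velocity is $V_*=v_*e(0)$.

### B. Shape Dynamics

In a chain, agent $i$ follows agent $i-1$. The offset $q_i=r_{i-1}-r_i$ satisfies
$$\dot q_i=V_{i-1}-V_i. \tag{2}$$
A *spacing policy* prescribes the distance $\rho(v)>0$ and the bearing $\beta(v)$ at which an agent moving at speed $v$ should see its predecessor:
$$Q\big(v\,e(\theta)\big)=\rho(v)\,e\big(\theta+\beta(v)\big).$$
We take $\rho$ and $\beta$ to be $C^2$ near $v_*$. Every rotation-invariant rule assigning an offset to a velocity has this form. The formation of [1] is $\rho\equiv\rho_0$, $\beta\equiv\pi/2$. A policy is *off-axis* if $\sin\beta(v_*)\ne0$.

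Put $q_*=Q(V_*)$ and call $H=DQ(V_*)$ the *headway matrix*. Evaluating everything at $v_*$,
$$H=\frac{\rho}{v}\,R(\beta)\begin{bmatrix}\gamma&0\\ \eta&1\end{bmatrix},\qquad \gamma=\frac{v\rho'}{\rho},\quad \eta=v\beta'. \tag{3}$$
The first column is a design choice. The second is forced by rotation invariance, which gives $HJV_*=Jq_*$.

### C. Control Problem

A *maneuver* is a $C^1$ leader velocity with $V_0(0)=V_*$, amplitude $\varepsilon=\sup_t|V_0-V_*|$ and peak acceleration $A=\sup_t|\dot V_0|<\infty$.

**Definition 1.** A policy $Q$ is *scalable* at $v_*$ if there are $C,\delta>0$ with the following property. For every $N$ and every maneuver with $\varepsilon\le\delta$, there exist follower trajectories with $q_i(0)=q_*$ and $V_i(0)=V_*$ such that, for all $i\ge1$ and $t\ge0$,
$$|V_i-V_*|\le C\varepsilon, \tag{4}$$
$$|q_i-Q(V_i)|\le C(A+\varepsilon^2). \tag{5}$$

Inequality (4) is string stability of the velocities. Inequality (5) allows spacing errors proportional to the leader's steering, as does the input-to-state stability considered in [1], together with errors of second order. The trajectories may be produced in any way, even by a central planner who knows the whole maneuver in advance.

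We ask which policies are scalable, and whether onboard feedback can realize them.

## III. Scalable Formations

**Theorem 3.1.** *A policy is scalable at $v_*$ if and only if $H$ is diagonalizable with real nonnegative eigenvalues. For an off-axis policy, this is equivalent to*
$$\gamma\ge0\quad\text{and}\quad (1+\gamma)\cos\beta-\eta\sin\beta>2\sqrt\gamma. \tag{6}$$

*Proof.* Suppose that $Q$ is scalable. Let $g:[0,\infty)\to\mathbb R^2$ be $C^1$, with $g(0)=0$ and with $g$ and $\dot g$ bounded. For small $h>0$, apply the maneuver $V_0(t)=V_*+h\,g(t/N)$. Set
$$U_i=V_i-V_*,\qquad E_i=q_i-q_*-HU_i .$$
By (4), (5) and Taylor's theorem,
$$|U_i|\le Ch\|g\|_\infty,\qquad |E_i|\le C_1(h/N+h^2),$$
where $C_1$ is independent of $i$, $N$ and $h$.

Fix $z=\sigma+\mathrm jy$ with $\sigma>0$. The Laplace transform of (2) at $s=z/N$ is
$$(\mathrm{Id}+sH)\hat U_i=\hat U_{i-1}-s\hat E_i .$$
For large $N$, the matrices $(\mathrm{Id}+sH)^{-k}$, $1\le k\le N$, exist and are bounded independently of $k$ and $N$. Iterating,
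$$\hat U_N=(\mathrm{Id}+sH)^{-N}\hat U_0-\sum_{i=1}^N(\mathrm{Id}+sH)^{-(N-i+1)}s\hat E_i .$$
Here $\hat U_0(s)=hN\hat g(z)$, while $|\hat U_N(s)|\le ChN\|g\|_\infty/\sigma$ and $|s\hat E_i(s)|\le(|z|/\sigma)\sup|E_i|$. Division by $hN$ gives
$$\big|(\mathrm{Id}+zH/N)^{-N}\hat g(z)\big|\le C\|g\|_\infty/\sigma+C_2(1/N+h),$$
with $C_2$ independent of $N$ and $h$. Letting $N\to\infty$ and then $h\to0$,
$$\big|\exp(-zH)\,\hat g(z)\big|\le C\|g\|_\infty/\sigma . \tag{7}$$

Apply (7) to the real and imaginary parts of $(1-\exp(-kt))\exp(\mathrm jyt)\,\xi$, where $\xi\in\mathbb C^2$. As $k\to\infty$, the transform of this function at $z$ tends to $\xi/\sigma$. Hence
$$\|\exp(-zH)\|\le2C\qquad\text{whenever }\operatorname{Re}z>0 .$$
For each eigenvalue $\tau$, the function $\exp(-z\tau)$ is therefore bounded on the right half-plane, which forces $\tau\in[0,\infty)$. By continuity the bound also holds on the imaginary axis. This excludes a Jordan block, for which $\|\exp(-\mathrm jyH)\|$ grows linearly in $|y|$.

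Conversely, let $H$ be diagonalizable with nonnegative eigenvalues. Define the followers' velocities by $H\dot U_i=U_{i-1}-U_i$, $U_i(0)=0$. In an eigenbasis, each component of $U_i$ either equals that of $U_{i-1}$ or is obtained from it by a first-order lag of unit gain. Its supremum does not increase with $i$, which proves (4). For small $\delta$, each $V_i$ is $C^1$ and nonzero, so it is a unicycle velocity. By (2), $q_i=q_*+HU_i$, and (5) follows from Taylor's theorem.

Finally, if the policy is off-axis, (3) shows that $H$ is not a multiple of the identity. The criterion then asks for two distinct nonnegative eigenvalues, that is, $\det H\ge0$ and $\operatorname{tr}H>2\sqrt{\det H}$. By (3), this is (6). ∎

**Remark 1. Abreast and echelon formations.** If $\beta\equiv\pi/2$, then $\operatorname{tr}H=0$ and (6) fails. *No formation that is abreast at all speeds is scalable*, however its spacing depends on speed. More generally, a constant off-axis bearing is scalable exactly when $\gamma\ge0$, $\cos\beta>0$ and
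$$|\sin\beta|<\frac{|1-\gamma|}{1+\gamma}.$$
The followers must thus lie in a wedge behind the leader. The wedge is empty for $\rho\propto v$, the pure time headway that stabilizes a single file. A formation can still be abreast *at its cruise speed*. This requires $\gamma\ge0$ and $\eta<-2\sqrt\gamma$, so each follower must drop back as the group speeds up.

For identical smooth controllers, the obstruction does not depend on requirement (5).

**Proposition 3.2.** *Let every follower obey the same $C^1$ closed-loop model*
$$\dot\xi_i=F(\xi_i,V_{i-1}),\qquad V_i=G(\xi_i,V_{i-1}),$$
*whose finite-dimensional state contains $q_i$. Suppose that each constant input $V$ near $V_*$ has an equilibrium $\xi(V)$, of class $C^1$ in $V$, with velocity $V$ and offset $Q(V)$. Suppose also that $\partial_\xi F$ is Hurwitz at $(\xi(V_*),V_*)$. If chains started at $\xi(V_*)$ satisfy (4) with $C,\delta$ independent of $N$, then $H$ is diagonalizable with real nonnegative eigenvalues.*

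*Proof.* Let $S(s)$ and $T(s)$ be the transfer matrices of the linearization from $V_{i-1}$ to $q_i$ and to $V_i$. They have no poles in $\operatorname{Re}s\ge0$. Differentiating the equilibria gives $S(0)=H$, and (2) gives $T=\mathrm{Id}-sS$. Hence $T(z/N)^N\to\exp(-zH)$.

Fix $N$, apply the maneuver $V_*+h\,g(t/N)$, and let $h\to0$ on finite time intervals. By (4), the linearized response of agent $N$ is bounded by $C\|g\|_\infty$. Thus $|T(z/N)^N\hat g(z)|\le C\|g\|_\infty/\sigma$. Letting $N\to\infty$ yields (7), and we conclude as before. ∎

## IV. Control Design

The linear law in the proof of Theorem 3.1 needs a common reference direction, and its offsets do not rotate correctly through a finite turn. We now remove both defects.

### A. Sight Lines

For $|b|<|p|$, define the *sight angle*
$$\omega_b(p)=\arg p+\arcsin\big(b/|p|\big).$$
It is the unique angle $w$, modulo $2\pi$, with $p\times e(w)=b$ and $p\cdot e(w)>0$. An observer at the origin sees one edge of the disc of radius $|b|$ about $p$ in this direction.

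For pairs $b=(b^+,b^-)$ and $w=(w^+,w^-)$ with $0<w^+-w^-<\pi$, let
$$P_b(w)=\frac{b^+e(w^-)-b^-e(w^+)}{\sin(w^+-w^-)} .$$
This is the unique vector with $P_b(w)\times e(w^\pm)=b^\pm$. Adding $\theta$ to both angles rotates it by $\theta$.

We allow any fixed network. Follower $i$ has weights $a_{ik}\ge0$ with $\sum_k a_{ik}=1$, and tracks a virtual leader at relative position
$$p_i=\sum_k a_{ik}(r_k-r_i).$$
Averaging of this kind is proposed as future work in [1]. In a chain, $p_i=q_i$. The network is *rooted* if a path of positive weights leads from each follower to agent $0$.

Choose a pair $b_i$ for each follower and a single pair $c$ for the whole group. Follower $i$ computes
$$w_i^\pm=\omega_{b_i^\pm}(p_i),\qquad W_i=P_c(w_i),\qquad \psi_i=\arg W_i,$$
and applies the *sight-line law*
$$v_i=|W_i|,\qquad u_i=\dot\psi_i-\mu\phi_i . \tag{8}$$
Here $\mu>0$, and $\phi_i=\theta_i-\psi_i\in(-\pi,\pi)$ is the heading error.

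**Remark 2. Required information.** The speed is a function of $|p_i|$ alone. The steering is a function of $p_i$ and the relative velocity $\dot p_i$, both resolved in the follower's own frame. In a chain, these are the measurements used by the leader-independent law of [1]. No neighbor's steering or acceleration appears.

### B. Leader Independence

**Assumption 1.** There are compact intervals $I^\pm$ and constants $0<m\le M$ such that $0<w^+-w^-<\pi$ on $B=I^+\times I^-$, and
$$P_c(w)\cdot e(w')\ge m,\qquad P_{b_i}(w)\cdot e(w^\pm)\ge m,\qquad |P_c(w)|,\ |P_{b_i}(w)|\le M$$
for all $w\in B$, all $w'\in I^+\cup I^-$ and all followers $i$.

Proposition 4.2 shows how to meet this assumption. Put $\lambda=m/M$ and $\Lambda=M/m$. Fix compact intervals $K^\pm$, each contained in $I^\pm$ at distance at least $d>0$ from its endpoints, and let $K=K^+\times K^-$.

**Theorem 4.1.** *Let Assumption 1 hold. Suppose that $V_0(t)=P_c(w_0(t))$ with $w_0$ continuous and valued in $K$. Suppose that $p_i(0)\in P_{b_i}(K)$ and $|\phi_i(0)|\le\bar\phi$ for all followers, and that $D:=2\Lambda\bar\phi/\mu<d$. Then the solution under (8) exists for all $t\ge0$, and the following hold.*

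*(i) Each $w_i^\pm(t)$ stays within distance $D$ of $K^\pm$. In particular, if $\bar\phi=0$, every follower's velocity stays in the same set $P_c(K)$ as the leader's.*

*(ii) We have $m\le v_i\le M$, and $|u_i|$ has a bound independent of $N$, of the weights and of the leader's steering.*

*(iii) In a chain, $|r_i-r_k|\ge m|i-k|$ for all $i$ and $k$.*

*(iv) If the network is rooted and $w_0(t)\to w_\infty$, then $V_i\to P_c(w_\infty)$ and $p_i\to P_{b_i}(w_\infty)$.*

*Proof.* While every $w_i$ lies in $B$, we have $p_i=P_{b_i}(w_i)$ and $|p_i|^2\ge(b_i^\pm)^2+m^2$, so the feedback is smooth. By (8), $\dot\phi_i=-\mu\phi_i$. Setting $W_0=V_0$, we get $|V_k-W_k|\le M\bar\phi\exp(-\mu t)$ for all $k$.

Fix one sign and omit it. Let $\ell_i=p_i\cdot e(w_i)\in[m,M]$. Differentiating $p_i\times e(w_i)=b_i$ gives
$$\ell_i\dot w_i=\sum_k a_{ik}\,(V_i-V_k)\times e(w_i).$$
All agents share the constant $c$, so $W_i\times e(w_i)=c=W_k\times e(w_k)$. Therefore
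$$(W_i-W_k)\times e(w_i)=W_k\times\big(e(w_k)-e(w_i)\big)=\int_{w_i}^{w_k}W_k\cdot e(w)\,dw. \tag{9}$$
The integrand lies in $[m,M]$. We obtain the exact equation
$$\dot w_i=\sum_k a_{ik}\,\kappa_{ik}(t)\,(w_k-w_i)+f_i(t), \tag{10}$$
where $\lambda\le\kappa_{ik}\le\Lambda$ and $|f_i|\le2\Lambda\bar\phi\exp(-\mu t)$.

Lemma A.1, applied to $w_i$ and to $-w_i$, gives (i) for as long as all the pairs $w_i$ remain in $B$. Since $D<d$, they never reach its boundary. As the speeds are bounded, the solution is global.

The speed bounds in (ii) follow from Assumption 1. By (10), $|\dot w_i^\pm|\le\Lambda(|I^\pm|+2\bar\phi)$. Since $\arg P_c$ has bounded derivative on $B$, this bounds $\dot\psi_i$ and hence $u_i$.

For (iii), fix an angle $w^\circ$ between $I^-$ and $I^+$. Then $e(w^\circ)$ is a nonnegative combination of $e(w_i^+)$ and $e(w_i^-)$. By the triangle inequality, the coefficients sum to at least $1$. Hence $q_i\cdot e(w^\circ)\ge m$ for every $i$, and summing along the chain proves the claim.

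Statement (iv) follows from (10), Lemma A.2 and $\phi_i\to0$. ∎

**Proposition 4.2.** *(a) Let $r_i^*$ be target positions and put $p_i^*=\sum_k a_{ik}(r_k^*-r_i^*)$. Suppose that, for some unit vector $n$ and some $0<m_0\le M_0$, the vectors $V_*$ and $p_i^*$ all lie in*
$$\mathcal X=\{X:\ X\cdot n\ge m_0,\ |X|\le M_0\}.$$
*Then $c$ and $b_i$ can be chosen so that Assumption 1 holds on a square $B$ whose center $w_*$ satisfies $P_c(w_*)=V_*$ and $P_{b_i}(w_*)=p_i^*$. The side of $B$ and the constants $m,M$ depend only on $m_0$ and $M_0$.*

*(b) Let $Q$ be a scalable off-axis policy with $\gamma>0$. Then one sight-line law, the same for all followers and all $N$, achieves (4) and (5). It keeps $q_i=\tilde Q(V_i)$ exactly, for a policy $\tilde Q$ with $\tilde Q(V_*)=q_*$ and $D\tilde Q(V_*)=H$.*

*Proof.* (a) Take $w_*^\pm=\arg n\pm m_0/(2M_0)$. Then $X\cdot e(w_*^\pm)\ge m_0/2$ on $\mathcal X$. Define $b(X)^\pm=X\times e(w_*^\pm)$, and set $c=b(V_*)$ and $b_i=b(p_i^*)$. The vector $P_{b(X)}(w)$ is continuous in $(X,w)$ and equals $X$ at $w=w_*$. Since $\mathcal X$ is compact, Assumption 1 holds with $m=m_0/4$ and $M=2M_0$ on a small square about $w_*$. By rotation invariance, its side does not depend on $n$.

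(b) By (6), $H$ has distinct positive eigenvalues $\tau^\pm$. Represent its left eigenvectors by linearly independent unit vectors $n^\pm$, so that
$$(HX)\times n^\pm=\tau^\pm\,X\times n^\pm\qquad\text{for all }X. \tag{11}$$
Taking $X=JV_*$ gives $q_*\cdot n^\pm=\tau^\pm\,V_*\cdot n^\pm$. These products cannot vanish, because $q_*$ and $V_*$ are not parallel. Choose the signs of $n^\pm$ to make them positive, and choose the labels so that $n^\pm=e(w_*^\pm)$ with $0<w_*^+-w_*^-<\pi$.

Set $c^\pm=V_*\times n^\pm$ and $b^\pm=q_*\times n^\pm$. By continuity, Assumption 1 holds on a square about $w_*$. The map
$$\tilde Q(V)=P_b\big(\omega_{c^+}(V),\omega_{c^-}(V)\big)$$
is a smooth spacing policy with $\tilde Q(V_*)=q_*$. Differentiating $V\times e(w^\pm)=c^\pm$ and $\tilde Q\times e(w^\pm)=b^\pm$ at $V_*$,
$$dV\times n^\pm=-(V_*\cdot n^\pm)\,dw^\pm,\qquad d\tilde Q\times n^\pm=-(q_*\cdot n^\pm)\,dw^\pm .$$
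Thus $D\tilde Q(V_*)$ satisfies (11), and so it equals $H$.

For a maneuver of small amplitude $\varepsilon$, apply Theorem 4.1 with $\bar\phi=0$ and with $K$ a square of side $O(\varepsilon)$ about $w_*$. This gives (4) and $q_i=\tilde Q(V_i)$. Since $\tilde Q(V)-Q(V)=O(|V-V_*|^2)$, (5) follows. ∎

**Remark 3. Recovery of the shape.** Consider case (a) with a rooted network, under the hypotheses of Theorem 4.1. If $V_0\to R(\theta)V_*$, then $p_i\to R(\theta)p_i^*$. The linear map $(r_i-r_0)_i\mapsto(p_i)_i$ is invertible, since up to sign it is the grounded Laplacian of a rooted graph. The formation therefore converges to the target shape rotated by $\theta$. An example, with constants independent of its size, is a rectangular grid led from its front left corner, in which each agent averages its front and left neighbors.

### C. Propagation of a Turn

Let $\Pi_n(s)$ be the probability that a Poisson variable of mean $s$ is at least $n$.

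**Proposition 4.3.** *In Theorem 4.1, consider a chain with $\bar\phi=0$, $w_i(0)=w_0(0)$ and $w_0\in C^1$. For either sign, write $x_i=w_i^\pm$ and $L=|K^\pm|$.*

*(a) Total variation does not increase along the chain: $\int_0^t|\dot x_i|\le\int_0^t|\dot x_{i-1}|$.*

*(b) We have $|x_i(t)-x_0(0)|\le L\,\Pi_i(\Lambda t)$. If $x_0$ is constant after time $t_1$, then for $t\ge t_1$,*
$$|x_i(t)-x_0(t_1)|\le L\big[1-\Pi_i(\lambda(t-t_1))\big].$$

*(c) Replace the condition $w_0(t)\in K$ by $w_0^\pm(t)-\Phi(t)\in K^\pm$, where $\Phi\in C^1$, $\Phi(0)=0$ and $|\dot\Phi|\le\Omega<\lambda d/N$. Then the solution is still global, and (ii) and (iii) of Theorem 4.1 still hold.*

*Proof.* Equation (10) reduces to
$$\dot x_i=\kappa_i(t)(x_{i-1}-x_i),\qquad \lambda\le\kappa_i\le\Lambda. \tag{12}$$

(a) Since $\dot x_i$ has the sign of $x_{i-1}-x_i$, we have $\frac{d}{dt}|x_{i-1}-x_i|\le|\dot x_{i-1}|-|\dot x_i|$ almost everywhere. Integrate from $0$.

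(b) We have $\Pi_0=1$, and $\Pi_i(0)=0$ and $\Pi_i'=\Pi_{i-1}-\Pi_i\ge0$ for $i\ge1$. Hence both families
$$y_i=x_i-x_0(0)-L\,\Pi_i(\Lambda t),\qquad y_i=x_i-x_0(t_1)-L\big[1-\Pi_i(\lambda(t-t_1))\big]$$
satisfy $\dot y_i\le\kappa_i(y_{i-1}-y_i)$ and $y_0\le0$, for $t\ge0$ and $t\ge t_1$ respectively. They are nonpositive initially, so Lemma A.1 gives $y_i\le0$. Repeat the argument with $-x_i$.

(c) Assumption 1 is unchanged by a common shift of $I^+$ and $I^-$. So (12) holds while $w_i^\pm-\Phi\in I^\pm$ for all $i$. Then $y_i=x_i-\Phi-i\Omega/\lambda$ satisfies $\dot y_i\le\kappa_i(y_{i-1}-y_i)$, and Lemma A.1 gives $y_i\le\max K^\pm$. Together with the symmetric lower bound, this keeps $x_i-\Phi$ within $N\Omega/\lambda<d$ of $K^\pm$. The proofs of global existence, (ii) and (iii) now apply. ∎

By (b), agent $i$ responds between the times $i/\Lambda$ and $t_1+i/\lambda$, up to Poisson tails of width $O(\sqrt i)$. A lasting turn reaches it in full. By (c), the leader may also turn through any total angle at a rate of order $1/N$.

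**Remark 4. The rate $1/N$ cannot be improved.** Suppose that a chain rotates rigidly toward the followers' side at rate $\Omega$, with every lateral offset at least $d_0>0$. Projecting (2) on $e(\theta_i)$ gives $v_{i-1}\ge v_i+\Omega d_0$. Positive speeds then require $\Omega<v_0/(Nd_0)$, whatever the controller.

## V. Results for the Abreast Formation

### A. Constant Bearing Laws

When the predecessor's steering is known, the law of [1] keeps the abreast shape invariant. Then $u_i=u_0$ and $v_i=v_0+i\rho_0u_0$, so the speed deviation grows linearly along the chain.

When it is unknown, let $a$ be the deviation from $-\pi/2$ of the follower's bearing as seen by its predecessor. On the constant bearing manifold, the closed loop of [1] is
$$\dot\rho=-v_{i-1}\sin a,\qquad \dot a=u_i-u_{i-1},\qquad u_i=-\mu_1\sin a+v_{i-1}f(\rho),$$
where $\mu_1>0$, $f(\rho_0)=0$ and $f'(\rho_0)>0$. With $k=v_*^2f'(\rho_0)$, linearization gives
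$$\frac{\hat u_i}{\hat u_{i-1}}=\frac{\mu_1s+k}{s^2+\mu_1s+k}.$$
At frequency $\sqrt k$, the modulus is $\sqrt{1+k/\mu_1^2}>1$. For the parameters of the two-agent simulations in [1], it equals $\sqrt3$, which is a factor of $243$ over ten followers. By Prop. 3.2, no smooth and exponentially stable redesign of that form can achieve (4) for the same policy.

### B. A Sight-Line Design

Let $q_*=\rho_*e(\pi/2)$ and $w_*=(\pi/3,\pi/6)$, and set $c^\pm=V_*\times e(w_*^\pm)$ and $b^\pm=q_*\times e(w_*^\pm)$. With $\Delta=w^+-w^-$,
$$P_c(w)=v_*\frac{\sqrt3\,e(w^-)-e(w^+)}{2\sin\Delta},\qquad P_b(w)=\rho_*\frac{\sqrt3\,e(w^+)-e(w^-)}{2\sin\Delta}.$$
Take $I^\pm=w_*^\pm+I$, where $I$ is a compact interval of length $\Theta$. In each scalar product of Assumption 1, the numerator is at least $\sqrt3\cos(\pi/6+\Theta)-1$. The assumption therefore holds for
$$\Theta<\arccos(1/\sqrt3)-\pi/6\approx24.7^\circ .$$
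Suppose that the chain starts in formation and that the leader moves at cruise speed. The leader may then steer arbitrarily fast within any narrower sector, for any $N$.

Moreover,
$$\frac{v_i}{v_*}=\frac{|q_i|}{\rho_*}=\frac{\sqrt{4-2\sqrt3\cos\Delta}}{2\sin\Delta},$$
which decreases with $\Delta$ in this range. For a $10^\circ$ sector, $\Delta\in[20^\circ,40^\circ]$. Every speed and every gap then stays between $0.90$ and $1.27$ times its cruise value.

## VI. Extension to Two-Sided Sensing

Theorem 3.1 assumes that the leader chooses its velocity freely. A line that is abreast at every common speed becomes possible if the leader chooses only one of its two sight angles.

Number the agents from left to right. Fix $\zeta_*\in(0,\pi/2)$, and define the scalars $c=v_*\sin\zeta_*$ and $b=\rho_*\cos\zeta_*$. Each agent looks at the front edges of discs of radius $b$ about its neighbors:
$$w_i^+=\omega_{-b}(q_i)\quad(i\ge1),\qquad w_i^-=\omega_b(-q_{i+1})\quad(i<N).$$
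The two end agents supply their missing angles by
$$w_0^+=\theta_c(t)+\zeta_*,\qquad w_N^-=w_N^+-2\zeta_*,$$
where the heading command $\theta_c$ is known only to agent $0$. All agents apply (8) with
$$W_i=P_{(c,-c)}(w_i)=\frac{c}{\sin\frac{w_i^+-w_i^-}{2}}\;e\!\left(\frac{w_i^++w_i^-}{2}\right). \tag{13}$$
Each agent thus heads along the bisector of its two sight lines, and speeds up as the angle between them closes.

**Theorem 6.1.** *Let the line start with $\theta_i(0)=0$ and $q_i(0)=\rho_*e(\pi/2)$. Let $\theta_c\in C^1$, with $\theta_c(0)=0$, take values in a compact interval $I$ of length $\Theta<\min(2\zeta_*,\pi-2\zeta_*)$. Then, for every $N$, the solution is global and the following hold.*

*(i) Every heading stays in $I$, the followers' steering is bounded independently of $N$, and*
$$\frac{c}{\sin(\zeta_*+\Theta/2)}\le v_i\le\frac{c}{\sin(\zeta_*-\Theta/2)},\qquad |r_i-r_k|\ge b\cos(\Theta/2)\,|i-k| .$$

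*(ii) Whenever two neighbors have the same velocity, they are exactly abreast, with $c^2/v_i^2+b^2/|q_i|^2=1$.*

*(iii) Put $x_n=w_n^+-\zeta_*$ for $0\le n\le N$ and $x_n=w^-_{2N-n}+\zeta_*$ for $N\le n\le2N$. These variables satisfy (a) and (b) of Prop. 4.3, with $L=\Theta$ and with constants $0<\lambda\le\Lambda$ independent of $N$.*

*(iv) If $\theta_c(t)=\theta_\infty$ for $t\ge t_1$, the line converges to the abreast formation with heading $\theta_\infty$, speed $v_*$ and spacing $\rho_*$. All velocities and offsets are within any fixed tolerance of their limits after time $t_1+O(N)$.*

*Proof.* Enlarge $I$ at both ends to a compact interval $I'$ whose length satisfies the same strict inequality. Initially all $x_n$ vanish, and the heading errors are zero. They remain zero by (8), so $V_i=W_i$.

Suppose that all $x_n$ lie in $I'$, and put
$$\zeta_i=\tfrac12(w_i^+-w_{i-1}^-),\qquad \chi_i=\tfrac12(w_i^++w_{i-1}^-).$$
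Then $\chi_i\in I'$ and $|\zeta_i-\zeta_*|\le|I'|/2$, so $\zeta_i$ lies in a fixed compact subset of $(0,\pi/2)$. The same is true of the half-angle in (13). Both sight lines of link $i$ satisfy $q_i\times e(w)=-b$. Consequently
$$q_i=\frac{b}{\cos\zeta_i}Je(\chi_i),\qquad q_i\cdot e(w_i^+)=-q_i\cdot e(w_{i-1}^-)=b\tan\zeta_i. \tag{14}$$
In particular $|q_i|-b$ is bounded away from zero, and the feedback is smooth in the state.

Differentiate the sight-line relations as in the proof of Theorem 4.1, and use (9) with the identity $e(w)-e(w')=2\sin\frac{w-w'}2\,Je(\frac{w+w'}2)$. By (13), the direction $\frac12(w_{i-1}^++w_i^+)$ makes the angle $\zeta_i$ with $W_{i-1}$, and the direction $\frac12(w_{i-1}^-+w_i^-)$ makes the angle $-\zeta_i$ with $W_i$. Therefore
$$\dot w_i^+=\frac{2v_{i-1}\cos\zeta_i}{b\tan\zeta_i}\,\sin\frac{w_{i-1}^+-w_i^+}{2},\qquad \dot w_{i-1}^-=\frac{2v_i\cos\zeta_i}{b\tan\zeta_i}\,\sin\frac{w_i^--w_{i-1}^-}{2}.$$
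The differences inside the sines are smaller than $\pi/2$ in modulus. Hence $x_0,\dots,x_{2N}$ satisfy the cascade (12), with $x_0=\theta_c$ and with rate bounds independent of $N$. By Lemma A.1, all $x_n$ stay in $I$. They never reach the boundary of $I'$, so the solution is global.

The heading, speed and steering bounds follow from (12) and (13). If $\theta^\circ$ is the midpoint of $I$, then (14) gives $q_i\cdot Je(\theta^\circ)\ge b\cos(\Theta/2)$. Summing along the line completes (i).

If $V_{i-1}=V_i$, then $w_{i-1}=w_i$ by (13). Thus $\chi_i=\theta_i$ and $\sin\zeta_i=c/v_i$, and (14) gives (ii).

The proofs of Prop. 4.3(a) and (b) use only (12), the common initial value and the range of the $x_n$, so (iii) holds. Finally, $1-\Pi_n(s)\le1-\Pi_{2N}(s)\le2^{2N}\exp(-s/2)$ for $n\le2N$, by Markov's inequality applied to $2^{-Z}$ with $Z$ Poisson of mean $s$. Together with (iii), (13) and (14), this proves (iv). ∎

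**Remark 5. Turning waves from speed feedback.** With $\zeta_*=\pi/4$, any turn of less than $90^\circ$ is allowed. Since $\theta_i=\frac12(x_i+x_{2N-i})$, each agent makes half of its turn as the wave travels out and the other half as it returns. Small long waves move along the line at speed $v_*\cot\zeta_*$ in both directions. The model contains no turning inertia of the kind proposed in [2]. Its mechanism resembles Whitham's shock dynamics [18], in which a front accelerates where it is compressed, and the coupling of density and orientation behind the sound modes of flocks [19]. We do not claim that animals use this law.

## VII. Conclusion

Whether a long planar chain can follow small maneuvers of a free leader is decided by its headway matrix. The criterion rules out every permanently abreast formation, independently of the controller. For feasible off-axis policies whose spacing increases with speed, a memoryless onboard law is enough. The same law handles finite turns on fixed networks satisfying a half-plane condition, and its two-sided version turns an abreast line of any length.

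Several questions remain open. We have not treated measurement noise, actuator lag or switching neighbors. Collision avoidance is proved only for chains. A prescribed policy is matched to first order, and matching it exactly with length-independent bounds would require estimates beyond the Temple class.

## Appendix: Comparison Lemmas

The following facts are standard in consensus theory [20]. We include proofs of the forms used above. Throughout, $x_0$ is continuous and $x_1,\dots,x_n$ are $C^1$.

**Lemma A.1.** *Suppose that $\dot x_i\le\sum_k\alpha_{ik}(t)(x_k-x_i)+f(t)$ for $i\ge1$, where $\alpha_{ik}\ge0$ and $f\ge0$ is continuous. If $x_0(t)\le X$ for all $t$ and $x_i(0)\le X$ for all $i$, then $x_i(t)\le X+\int_0^tf$.*

*Proof.* Otherwise, for some $\epsilon>0$, there is a first time $t>0$ at which some $x_i$ with $i\ge1$ reaches $X+\int_0^tf+\epsilon(1+t)$. At that time $\dot x_i\ge f+\epsilon$. But $x_k\le x_i$ for all $k$, so $\dot x_i\le f$, a contradiction. ∎

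**Lemma A.2.** *Let bounded functions $x_i$ satisfy (10) on a rooted network, with $0<\lambda\le\kappa_{ik}\le\Lambda$ and $f_i\to0$. If $x_0$ converges, then every $x_i$ converges to the same limit.*

*Proof.* We may take the limit to be $0$. Suppose that $X=\max_i\limsup_{t\to\infty}x_i$ is positive. The leader does not attain this maximum. Following a path to the leader, we find an index $i$ that attains it and an index $k$ that does not, with $a_{ik}>0$. Choose $\nu>0$ with $\limsup x_k<X-2\nu$, and let $0<\epsilon<\nu$.

For large $t$, all $x_l\le X+\epsilon$ and $|f_i|\le\epsilon$. Whenever also $x_i\ge X-\epsilon$, we have
$$\dot x_i\le(2\Lambda+1)\epsilon-\lambda a_{ik}\nu .$$
For small $\epsilon$, the right side is a negative constant. Hence eventually $x_i\le X-\epsilon$, contradicting the choice of $i$. So $X\le0$, and the same argument applied to $-x_i$ completes the proof. ∎
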